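\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{When is selecting a regularized model easier than fitting it? Minimax rates for symmetric regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In regularized regression, the most parsimonious optimal model is indexed by the norm $g(\beta^*)$ of the risk minimizer $\beta^*\in\R^d$. Information criteria estimate this index consistently when $d$ is fixed. We ask how accurately it can be estimated when $d$ is large, and whether this is easier than estimating $\beta^*$. In the Gaussian linear model with a well-conditioned design, we construct one rule whose error is of order at most $g(\Lambda)/\sqrt{n\log d}$, where $\Lambda_j=\log(ed/j)$, simultaneously for all norms $g$ that are invariant under permutations and sign changes. This is the minimax rate, up to universal constants, for every sorted $l_1$ norm, including the Lasso, OSCAR and SLOPE penalties. For arbitrary symmetric norms, we give a necessary and sufficient condition for selecting the model to be asymptotically easier than fitting it. Without symmetry, the gain can vanish even for a norm within a factor of two of the Euclidean norm. The upper bound extends to linear, logistic, Poisson and Gamma regressions, which may be misspecified.

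\medskip
\noindent\textbf{Keywords}: Model selection; information criteria; symmetric norms; nonsmooth functionals; deconvolution; minimax rates

\section{Introduction}
Since \citet{akaike} and \citet{schwarz}, models have commonly been selected by adding a complexity penalty to a measure of fit. \citet{sin} and \citet{nguyen} proved that such information criteria are consistent for general losses, the latter under the name PanIC. \citet{zhang} extended PanIC to the continuum of models $\{\beta:g(\beta)\le k\}$ generated by a regularizer $g$. Their target is the smallest radius at which the risk is minimal, which is $k^*=g(\beta^*)$ when the risk has a unique minimizer $\beta^*$. They stress that this goal differs from parameter estimation, and they leave its finite sample theory open.

In fixed dimension, the difference between the two goals cannot be seen, because a consistent estimator of $\beta^*$ can be plugged into $g$. It appears when the dimension $d$ grows. One then wants to know how many observations are needed to learn $k^*$, and for which regularizers this number is smaller than the number needed to learn $\beta^*$.

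Answers are known for particular norms. For a Gaussian mean observed with unit noise, \citet{cai}, building on \citet{lepski}, showed that the $l_1$ norm can be estimated with error of order $d/\sqrt{\log d}$ and no better. Related results for other powers are due to \citet{hjm} and \citet{collier}, and \citet{kong} treat a quadratic functional in regression with few observations. The arguments for nonsmooth norms use the fact that a power of the norm is a sum of functions of single coordinates. This fails for regularizers such as OSCAR \citep{bondell} and SLOPE \citep{bogdan}. General geometries have been studied for testing \citep{jia,abdalla}, but we know of no corresponding theory for estimating the norm.

Our contributions are the following.
\begin{enumerate}
\item We give one rule that estimates every symmetric norm of $\beta^*$ at once, with a finite sample bound that holds for every $\beta^*$ and every Gaussian noise covariance (Theorem \ref{thm:upper}). Under white noise, it performs as a plug-in estimator would if the noise were exponential and smaller by the factor $\sqrt{\log d}$.
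\item We prove a matching lower bound for every sorted $l_1$ norm (Theorem \ref{thm:lower}). We also characterize the symmetric norms for which selecting is easier than fitting (Theorem \ref{thm:dichotomy}), and we show that symmetry cannot be dropped (Proposition \ref{prop:symmetry}).
\item We extend the upper bound to general loss-based problems (Theorem \ref{thm:general}), and verify its conditions for the four regressions considered by \citet{zhang} (Proposition \ref{prop:glm}).
\end{enumerate}

Several ingredients are borrowed. Unbiased estimation of trigonometric functions is the basis of kernel deconvolution \citep{stefanski}. It was applied to norms by \citet{lepski}, who also used priors with matching moments for lower bounds. A ratio of logarithms like ours occurs in the sparsity testing rates of \citet{carpentier}. The idea of estimating many symmetric functionals through one unlabelled object appears in \citet{hjw} and in Wasserstein deconvolution \citep{dedecker,rigollet}. The deconvolution results require moment or support constraints, and they must, since widely separated coefficients cannot be located more accurately than the noise level. We avoid such constraints by estimating only the partial sums of the ordered coefficients. Our lower bound uses the concavity of these sums in the prior to combine contributions from all scales.

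Section \ref{sec:method} presents the rule and the results. Section \ref{sec:examples} discusses examples, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Method}\label{sec:method}
We state the problem in Section \ref{sec:panic} and define the rule in Section \ref{sec:rule}. Section \ref{sec:rates} treats the Gaussian model, and Section \ref{sec:regression} treats general losses. We write $[d]=\{1,\dots,d\}$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{PanIC and the Optimal Radius}\label{sec:panic}
Let $R_n$ be an empirical risk on $\R^d$ whose expectation has a unique minimizer $\beta^*$. Given a norm $g$, the candidate parameter spaces are $\mathbb{T}_k=\{\beta:g(\beta)\le k\}$, for $k\ge0$, and the optimal index is $k^*=g(\beta^*)$. The PanIC estimator with penalty $P_{k,n}$ is
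\begin{equation}\label{eq:panic}
\hat K^{\mathrm{PanIC}}=\min\argmin_{k\ge0}\Big\{\min_{\beta\in\mathbb{T}_k}R_n(\beta)+P_{k,n}\Big\}.
\end{equation}

Our benchmark is linear regression with Gaussian errors of known variance $\varsigma^2$ and a design matrix satisfying $\mathbf X^\top\mathbf X=nI$. The least squares estimator $\hat\beta\sim\mathcal N(\beta^*,\sigma^2I)$, with $\sigma=\varsigma/\sqrt n$, is sufficient, and $R_n(\beta)$ equals $\|\hat\beta-\beta\|_2^2$ up to an additive constant. All errors scale linearly in $\sigma$, so we define, for $Z\sim\mathcal N(0,I_d)$,
\[
\cR(g)=\inf_{\hat K}\sup_{\theta\in\R^d}\E\,|\hat K(\theta+Z)-g(\theta)|,
\qquad
\cM(g)=\inf_{\hat\theta}\sup_{\theta\in\R^d}\E\,g\big(\hat\theta(\theta+Z)-\theta\big).
\]
These are the minimax errors of selecting the model and of fitting it. It is a classical consequence of Anderson's lemma that $\cM(g)=\E g(Z)$, and the triangle inequality gives $\cR(g)\le\cM(g)$.

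For the Lasso, $\cM(g)\asymp d$. No deterministic penalty improves on this order.

\begin{proposition}\label{prop:panic}
In the benchmark model with $\sigma=1$ and $g=\|\cdot\|_1$, let $P_{k,n}$ be any non-random penalty for which (\ref{eq:panic}) is well defined. For all $d$ larger than a universal constant,
$\sup_{\beta^*}\E|\hat K^{\mathrm{PanIC}}-k^*|\ge d/5$.
\end{proposition}

\subsection{A Rule for Symmetric Regularizers}\label{sec:rule}
A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Let $x^\downarrow_1\ge\dots\ge x^\downarrow_d$ be the ordered absolute values of the coordinates of $x$. For weights $w_1\ge\dots\ge w_d\ge0$ with $w_1>0$, and for $s\in[d]$, the \emph{sorted $l_1$ norm} and the \emph{top-$s$ norm} are
\[
g_w(x)=\sum_{j=1}^dw_jx^\downarrow_j,\qquad \|x\|_{(s)}=\sum_{j=1}^sx^\downarrow_j.
\]
Two standard facts motivate the rule. By Ky Fan's dominance theorem \citep[Ch.~IV]{bhatia}, if $\|x\|_{(s)}\le\|x'\|_{(s)}$ for all $s$, then $g(x)\le g(x')$ for every symmetric norm $g$. Further, as in \citet{rockafellar},
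\begin{equation}\label{eq:hinge}
\|x\|_{(s)}=\min_{t\ge0}\{H_x(t)+st\},\qquad H_x(t)=\sum_{j=1}^d(|x_j|-t)_+.
\end{equation}
We estimate a smoothed version of $H_{\beta^*}$ without bias, and we let the amount of smoothing depend on $s$. Define $\Lambda,\Gamma\in\R^d$ by
\[
\Lambda_j=\log(ed/j),\qquad \Gamma_j=\sqrt{\log(ed/j)}.
\]

The rule takes as input a preliminary estimator $\hat\beta$, a noise level $\sigma>0$, variances $v_1,\dots,v_d\in[0,\sigma^2]$, and an effective dimension $D\ge1$. Set
\[
T=\sigma^{-1}\sqrt{\log(eD)/2},\qquad s_0=dD^{-1/8}.
\]
\begin{enumerate}
\item For $s\in[d]$ with $s\le s_0$, put $\hat S_s=\|\hat\beta\|_{(s)}$.
\item For $s\in[d]$ with $s>s_0$, put $q=\lceil\Lambda_s\rceil+1$ and $h=2q/T$. Let $\kappa_s$ be the characteristic function of the density proportional to $\{\sin(x/h)/(x/h)\}^{2q}$. It vanishes outside $[-T,T]$. Define
\[
\hat H_s(t)=-dt+\frac2\pi\sum_{j=1}^d\int_0^\infty\frac{1-\kappa_s(\omega)\cos(\omega t)\cos(\omega\hat\beta_j)e^{v_j\omega^2/2}}{\omega^2}\,\mathrm d\omega
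\]
and $\hat S_s=\inf_{t\ge0}\{\hat H_s(t)+st\}$.
\item Put $\hat S_0=0$. Let $(\tilde S_s)_{s=0}^d$ be the smallest nondecreasing concave sequence that dominates $(\hat S_s)_{s=0}^d$, and put $\tilde\beta_s=\tilde S_s-\tilde S_{s-1}$ for $s\in[d]$.
\item For a symmetric regularizer $g$, select the model with index $\hat K=g(\tilde\beta)$.
\end{enumerate}
Only the last step depends on $g$. The vector $\tilde\beta$ is nonnegative and ordered, and it does not estimate individual coefficients.

\subsection{Minimax Rates}\label{sec:rates}
\begin{theorem}\label{thm:upper}
Let $\hat\beta\sim\mathcal N(\beta^*,V)$, where $\beta^*\in\R^d$ is arbitrary, $v_j=V_{jj}\le\sigma^2$, and $\|V\|_{\op}\le\sigma^2d/D$. There is a random variable $\xi\ge0$ with $\E\xi\le C$ such that, simultaneously for all symmetric norms $g$,
\[
|g(\tilde\beta)-g(\beta^*)|\le\xi\,\frac{\sigma\,g(\Lambda)}{\sqrt{\log(eD)}}.
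\]
In particular, $\cR(g)\le Cg(\Lambda)/\sqrt{\log(ed)}$.
\end{theorem}

\noindent\textit{Remark}:
\begin{itemize}
\item[i)] Every nonzero covariance is covered, with $\sigma^2=\max_jV_{jj}$ and $D=d\sigma^2/\|V\|_{\op}\ge1$. Since $V$ may be singular, the rule can be applied to $A\hat\beta$ for any matrix $A$. This covers penalties $g(A\beta)$, such as total variation.
\item[ii)] Because the bound is simultaneous, the regularizer may be chosen after seeing the data. The bound also controls the Elastic-net index, which is a function of two symmetric norms.
\end{itemize}

\begin{theorem}\label{thm:lower}
For every $d$ and every sorted $l_1$ norm $g_w$ on $\R^d$,
\[
\cR(g_w)\asymp\frac1{\sqrt{\log(ed)}}\sum_{j=1}^dw_j\log(ed/j).
\]
Moreover, for every symmetric norm $g$ and every $\varepsilon\in(0,1]$, there is a symmetric norm $g'$ with $g\le g'\le(1+\varepsilon)g$ and $\cR(g')\ge c\,\varepsilon\,g(\Lambda)/\sqrt{\log(ed)}$.
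\end{theorem}

The passage to $g'$ is needed because some norms are exceptionally easy. For example, $\|\beta^*\|_2^2$ has an unbiased estimator, which yields $\cR(\|\cdot\|_2)\le Cd^{1/4}$. Such exceptions do not affect the answer to the question in our title.

\begin{theorem}\label{thm:dichotomy}
Every symmetric norm satisfies $\cM(g)\asymp g(\Gamma)$. For any sequence of symmetric norms $g_d$ on $\R^d$, as $d\to\infty$,
\[
\frac{\cR(g_d)}{\cM(g_d)}\to0
\quad\text{if and only if}\quad
\frac{g_d(\Lambda)}{g_d(\Gamma)\sqrt{\log(ed)}}\to0.
\]
\end{theorem}

By Theorem \ref{thm:upper}, every symmetric norm with $g\le2\|\cdot\|_2$ has $\cR(g)\le C\sqrt{d/\log(ed)}$. The next result shows that this gain depends on symmetry. Its proof is a random coding argument, in the spirit of the lower bounds for smooth functionals in \citet{nemirovski}.

\begin{proposition}\label{prop:symmetry}
For all large $d$, there is a norm $g$ on $\R^d$ with $\|\cdot\|_2\le g\le2\|\cdot\|_2$ and $\cR(g)\ge\sqrt d/25\ge\cM(g)/50$.
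\end{proposition}

\subsection{Regression Problems}\label{sec:regression}
The rule needs little from the Gaussian distribution. Approximate normality of pairs of coordinates is enough. Let $d=d_n\to\infty$ with $n\ge\sqrt d$, and suppose that the following conditions hold for constants $\sigma_0>0$ and $\eta\in(0,1/8]$.
\begin{enumerate}
\item[D1:] $\hat\beta-\beta^*=n^{-1}\sum_{i=1}^n\psi_i+\rho_n$, where the $\psi_i$ are i.i.d.\ and centered, $\max_j\E\psi_{1j}^2\le\sigma_0^2$, and $\sup_{\|u\|_2=1}\E(u^\top\psi_1)^8=O(1)$.
\item[D2:] $\sqrt n\,\|\rho_n\|_2=\OP(d^{1/2-\eta})$.
\item[D3:] There are estimators $\hat v_j\in[0,\sigma_0^2/n]$ with $d^{-1}\sum_j|n\hat v_j-\E\psi_{1j}^2|=\OP(d^{-\eta})$.
\end{enumerate}

\begin{theorem}\label{thm:general}
Assume D1--D3, and apply the rule with $\sigma=\sigma_0/\sqrt n$, variances $\hat v_j$, and $D=d^{2\eta}$. There is $\xi_n=\OP(1)$ such that, simultaneously for all symmetric norms $g$,
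\[
|g(\tilde\beta)-g(\beta^*)|\le\xi_n\frac{g(\Lambda)}{\sqrt{n\log d}}+g(\rho_n).
\]
\end{theorem}

Now let $(X_i,Y_i)_{i\in[n]}$ be i.i.d., and let $R_n(\beta)=n^{-1}\sum_i\ell(Y_i,X_i^\top\beta)$. Up to positive factors and terms free of $t$, the losses of linear, logistic, Poisson and Gamma regression are
\begin{equation}\label{eq:losses}
\ell(y,t)=(y-t)^2,\qquad \log(1+e^t)-yt,\qquad e^t-yt,\qquad t+ye^{-t}\ \ (y>0).
\end{equation}
Primes denote derivatives in $t$. We do not assume that the regression model is correct.

\begin{proposition}\label{prop:glm}
Take any loss in (\ref{eq:losses}). Suppose that, for constants $B$ and $B_p$ not depending on $n$, we have $\E\exp\{(u^\top X)^2/B^2\}\le2$ for all unit vectors $u$, $\E|Y|^p\le B_p$ for all $p\ge1$, $\|\beta^*\|_2\le B$, and $\E\{\ell''(Y,X^\top\beta^*)XX^\top\}\succeq I/B$. Then D1--D3 hold for any sufficiently large constant $\sigma_0$ in each of the following cases, with variance estimates truncated at $\sigma_0^2/n$.
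\begin{enumerate}
\item $n\ge d^{3/2+\delta}$ for some $\delta>0$, $\hat\beta$ minimizes $R_n$, and the $\hat v_j$ are the usual sandwich variances. Here $\eta=\min(\delta/2,1/8)$, and $\|\rho_n\|_2=\OP(n^{\varepsilon}d/n)$ for every $\varepsilon>0$.
\item The loss is quadratic, $\Sigma=\E XX^\top$ is known, $\hat\beta$ is the mean of the vectors $\Sigma^{-1}X_iY_i$, and the $n\hat v_j$ are their coordinatewise sample variances. Here $\eta=1/8$ and $\rho_n=0$, and only $n\ge\sqrt d$ is required.
\end{enumerate}
\end{proposition}

Since D2 gives $\|\rho_n\|_1=\OP(d^{1-\eta}/\sqrt n)$, we obtain the following result for the Lasso.

\begin{corollary}
In either case of Proposition \ref{prop:glm}, with $g=\|\cdot\|_1$,
\[
\hat K-k^*=\OP\big(d/\sqrt{n\log d}\big).
\]
Thus the optimal Lasso model is consistently selected whenever $d^2=o(n\log d)$.
\end{corollary}

\section{Examples and Discussion}\label{sec:examples}
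Table \ref{tab:rates} evaluates Theorems \ref{thm:lower} and \ref{thm:dichotomy} for several weight sequences. The rate in the first row is due to \citet{cai}.

\begin{table}[h]
\centering
\caption{Orders of the minimax errors of fitting and of selecting, for $\sigma=1$ and $d\ge2$.}\label{tab:rates}
\medskip
\begin{tabular}{llll}
Regularizer & $w_j$ & $\cM(g_w)$ & $\cR(g_w)$\\
\hline\hline
Lasso & $1$ & $d$ & $d/\sqrt{\log d}$ \rule{0pt}{3ex}\\
OSCAR & $(d-j+1)/d$ & $d$ & $d/\sqrt{\log d}$\\
SLOPE & $\sqrt{\log(ed/j)}$ & $d$ & $d/\sqrt{\log d}$\\
Top-$s$ & $\mathbf 1\{j\le s\}$ & $s\sqrt{\log(ed/s)}$ & $s\log(ed/s)/\sqrt{\log d}$\\
Harmonic & $1/j$ & $(\log d)^{3/2}$ & $(\log d)^{3/2}$\\
$l_\infty$ & $\mathbf 1\{j=1\}$ & $\sqrt{\log d}$ & $\sqrt{\log d}$\\[0.5ex]
\hline\hline
\end{tabular}
\end{table}

For the first three penalties, selection that is uniformly consistent in mean is possible exactly when $n\gg d^2/\log d$. Fitting requires $n\gg d^2$, and so does PanIC with a deterministic penalty in the Lasso case. For the top-$s$ norm, selecting is easier than fitting exactly when $s=d^{1-o(1)}$. In general, the gain comes from the bulk of the coordinates. It disappears when the largest $d^{1-\delta}$ noise coordinates, for a fixed $\delta>0$, carry a fixed share of $g(Z)$.

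These conclusions do not need an orthogonal design. Suppose that the eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in $[1/B,B]$. By adding independent Gaussian noise, the least squares estimator can be generated from $\mathcal N(\beta^*,\varsigma^2I/(Bn))$, and it can in turn generate $\mathcal N(\beta^*,B\varsigma^2I/n)$. The minimax error of selection is therefore within a factor $\sqrt B$ of $\varsigma\cR(g)/\sqrt n$.

\section{Conclusion}\label{sec:conclusion}
For symmetric regularizers, the radius of the optimal model can be learned faster than its coefficients exactly when $g(\Lambda)=o(g(\Gamma)\sqrt{\log d})$. One rule achieves a gain whenever a gain is possible, and it is rate optimal for all sorted $l_1$ penalties.

Three limitations remain. Our lower bounds concern the Gaussian linear model with unrestricted coefficients, and for the other regressions we prove only upper bounds. We do not determine the exact rate for each exceptional symmetric norm. Finally, our constants are not optimized, and we have not studied the rule numerically.

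\appendix
\section{Proofs}
We write $\theta$ for $\beta^*$, and $\mathbf 1_s$ for the vector with $s$ ones followed by zeros. Since $s!\ge(s/e)^s$,
\begin{equation}\label{eq:Lambda}
s\Lambda_s\le\|\Lambda\|_{(s)}\le2s\Lambda_s.
\end{equation}
Let $z$ have centered Gaussian coordinates with variances at most one, and put $W=d^{-1}\sum_je^{z_j^2/4}\ge1$. Then $\E W\le\sqrt2$. From $j\exp\{(z^\downarrow_j)^2/4\}\le dW$, we get
\begin{equation}\label{eq:order}
z^\downarrow_j\le2\sqrt W\,\Gamma_j\qquad(j\in[d]).
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}
The rule is equivariant under scaling and invariant under relabelling of the coordinates. We may therefore take $\sigma=1$ and $\theta_1\le\dots\le\theta_d$. Put $z=\hat\beta-\theta$ and
\begin{align*}
G(\omega)&=\sum_{j=1}^d\Big\{e^{v_j\omega^2/2}\cos(\omega(\theta_j+z_j))-\cos(\omega\theta_j)+\omega z_j\sin(\omega\theta_j)\Big\},\\
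\Delta&=3\max_{m\in[d]}\Big|\sum_{j\le m}z_j\Big|+\int_0^T\frac{|G(\omega)|}{\omega^2}\,\mathrm d\omega.
\end{align*}
The following lemma is deterministic.

\begin{lemma}\label{lem:det}
For any $z\in\R^d$ and any $v_j\in[0,1]$:
\begin{enumerate}
\item[(a)] If $s\le s_0$, then $|\hat S_s-\|\theta\|_{(s)}|\le\|z\|_{(s)}$ and $\Lambda_s\ge T^2/4$.
\item[(b)] If $s>s_0$, then $|\hat S_s-\|\theta\|_{(s)}|\le(30/T+\Delta/s_0)\|\Lambda\|_{(s)}$.
\item[(c)] If $b\in\R^d$ satisfies $|\hat S_s-\|\theta\|_{(s)}|\le\|b\|_{(s)}$ for all $s\in[d]$, then $|g(\tilde\beta)-g(\theta)|\le g(b)$ for all symmetric norms $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the triangle inequality and $\Lambda_s\ge1+(\log D)/8$.

For (b), let $\zeta$ have density proportional to $(\sin x/x)^{2q}$, so that $\kappa_s$ is the characteristic function of $h\zeta$. As $q\ge2$, the variance of $\zeta$ is finite. We have $(\sin x/x)^{2q}\ge1-qx^2/3$ for $|x|\le q^{-1/2}$, so the normalizing constant is at least $q^{-1/2}$. Hence
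\[
\E(\zeta-e)_+\le\sqrt q\int_e^\infty x^{1-2q}\,\mathrm dx\le e^{2-2q}\le s/d.
\]
The function $\varphi(x)=\E(x+h\zeta)_+$ therefore satisfies $x_+\le\varphi(x)\le(x+eh)_++hs/d$. Put
\[
f_t(x)=\varphi(x-t)+\varphi(-x-t),\qquad\bar H(t)=\sum_jf_t(\theta_j).
\]
For $t\ge0$, we obtain $\bar H(t)\ge H_\theta(t)$ and $\bar H(t+eh)\le H_\theta(t)+2hs$. By (\ref{eq:hinge}) and $h\le6\Lambda_s/T$,
\begin{equation}\label{eq:bias}
0\le\inf_{t\ge0}\{\bar H(t)+st\}-\|\theta\|_{(s)}\le(e+2)hs\le30s\Lambda_s/T.
\end{equation}

The identity $|x|=(2/\pi)\int_0^\infty(1-\cos\omega x)\omega^{-2}\mathrm d\omega$ gives
\begin{align*}
f_t(x)&=-t+\frac2\pi\int_0^\infty\frac{1-\kappa_s(\omega)\cos(\omega t)\cos(\omega x)}{\omega^2}\,\mathrm d\omega,\\
f_t'(x)&=\frac2\pi\int_0^T\kappa_s(\omega)\cos(\omega t)\frac{\sin(\omega x)}{\omega}\,\mathrm d\omega.
\end{align*}
Consequently,
\[
\hat H_s(t)-\bar H(t)=\sum_jz_jf_t'(\theta_j)-\frac2\pi\int_0^T\kappa_s(\omega)\cos(\omega t)\frac{G(\omega)}{\omega^2}\,\mathrm d\omega.
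\]
The function $f_t'$ is nondecreasing with values in $[-1,1]$. Summation by parts bounds the absolute value of the first term by $3\max_m|\sum_{j\le m}z_j|$. Thus $\sup_t|\hat H_s(t)-\bar H(t)|\le\Delta$. Together with (\ref{eq:bias}), (\ref{eq:Lambda}) and $\|\Lambda\|_{(s)}\ge s>s_0$, this proves (b).

For (c), the sequence $s\mapsto\|\theta\|_{(s)}+\|b\|_{(s)}$ is nondecreasing and concave, vanishes at $0$, and dominates $\hat S$. So $\tilde S_0=0$ and
\[
\|\tilde\beta\|_{(s)}=\tilde S_s\le\|\theta^\downarrow+b^\downarrow\|_{(s)},
\qquad
\|\theta\|_{(s)}\le\tilde S_s+\|b\|_{(s)}=\|\tilde\beta+b^\downarrow\|_{(s)}.
\]
Ky Fan's theorem and the triangle inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $z_j\sim\mathcal N(0,v_j)$, we have $\E G(\omega)=0$. For $\omega\ge0$,
\[
|\partial G/\partial z_j|\le\omega(e^{\omega^2/2}-1)+\omega^2|z_j|\le\omega^2(e^{\omega^2/2}+|z_j|).
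\]
The Gaussian Poincar\'e inequality gives
\[
\E|G(\omega)|\le2\omega^2e^{\omega^2/2}\sqrt{d\|V\|_{\op}}\le2\omega^2e^{\omega^2/2}d/\sqrt D.
\]
A sum of $m$ coordinates of $z$ has variance at most $m\|V\|_{\op}$. The Sudakov--Fernique comparison with Brownian motion then gives $\E\max_m|\sum_{j\le m}z_j|\le2d/\sqrt D$. As $e^{T^2/2}=(eD)^{1/4}$, we conclude that
\[
\E\Delta/s_0\le CTD^{-1/8}\le C/T.
\]
For $j\le s_0$, (\ref{eq:order}) and Lemma \ref{lem:det}(a) give $z^\downarrow_j\le4\sqrt W\Lambda_j/T$. Lemma \ref{lem:det}(c) thus applies with
\[
b=\big(30+T\Delta/s_0+4\sqrt W\big)\Lambda/T,
\]
and the factor in parentheses has bounded expectation. The final assertion is the case $V=I$, $D=d$.
\end{proof}

\subsection{Two Lemmas for the Lower Bounds}
In this and the next two subsections, we normalize $g(\mathbf 1_1)=1$, so that $g\le\|\cdot\|_1$. Comparing $\theta=0$ with $\theta=\mathbf 1_1$ shows that
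\begin{equation}\label{eq:trivial}
\cR(g)\ge c.
\end{equation}
Since $g(\Gamma)\le g(\Lambda)\le2d$, it suffices to prove the lower bounds for large $d$.

Put $U=8\sqrt{\log d}$. Fix a real, even Schwartz function $\phi$ whose Fourier transform $\hat\phi(\omega)=\int e^{i\omega x}\phi(x)\mathrm dx$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a probability measure $\mu$ on $\R$, let $\E_\mu g$ be the expectation of $g$ at a vector with i.i.d.\ coordinates of law $\mu$.

\begin{lemma}\label{lem:priors}
Let $d\ge2$. Suppose that $\mu$ and $\mu'$ have second moments at most $d^3$, and that their characteristic functions agree on $[-1,1]$. Then
\[
|\E_\mu g-\E_{\mu'}g|\le C\sqrt{\log d}\;\cR(g).
\]
\end{lemma}

\begin{proof}
Let $\pi$ and $\pi'$ be the images of $\mu$ and $\mu'$ under $x\mapsto x/U$. Their characteristic functions agree on $[-U,U]$. Let $\gamma$ be the standard normal density, and define $f$ by
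\[
\hat f(\omega)=e^{-\omega^2/2}\{1-\hat\phi(2\omega/U)\}.
\]
Then $(\pi-\pi')*\gamma=(\pi-\pi')*f$. Since $\hat f$ vanishes on $[-U/2,U/2]$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|f\|_{L^1}\le C(\|\hat f\|_{L^2}+\|\hat f'\|_{L^2})\le Ce^{-U^2/9}\le Cd^{-7}.
\]
So the laws of $\theta+Z$ under the two product priors are within $Cd^{-6}$ in total variation.

Clip an arbitrary estimator to $[0,d^5]$. Its expectations under the two priors now differ by at most $C$, and its error for $\min(g(\theta),d^5)$ is at most the original error for $g(\theta)$. Under both priors, $\E(g(\theta)-d^5)_+\le d^{-5}\E\|\theta\|_1^2\le1$. Hence $|\E_\pi g-\E_{\pi'}g|\le2\cR(g)+C$. Now use (\ref{eq:trivial}) and the homogeneity of $g$.
\end{proof}

\begin{lemma}\label{lem:block}
For every $A\ge2$ and $\varepsilon\in(0,1)$, there is $a>0$ with the following property. For every integer $m\ge1$, there is a signed measure $\nu_m=\nu_m^+-\nu_m^-$ whose Fourier transform vanishes on $[-1,1]$, such that $\nu_m^+(\R)=\nu_m^-(\R)\le1$ and
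\[
\int x^2\,\mathrm d|\nu_m|\le Cm^2,\qquad
\nu_m^+(\{Aam\})=(8A)^{-m},\qquad
\nu_m^-(\R\setminus[0,am])\le\varepsilon^m.
\]
\end{lemma}

\begin{proof}
Take $a=\varepsilon/(2eA\|\phi\|_{L^1})$, and note that $\|\phi\|_{L^1}\ge1$, so $Aa\le1$. Let $L_0,\dots,L_m$ be the Lagrange basis polynomials for the nodes $0,\dots,m$, and set
\[
\tau=(8A)^{-m}\Big(\delta_{Aam}-\sum_{i=0}^mL_i(Am)\,\delta_{ai}\Big).
\]
This measure annihilates polynomials of degree at most $m$. Its total variation is at most one, because
\[
\sum_i|L_i(Am)|\le\sum_i\frac{(Am)^m}{i!\,(m-i)!}\le(2eA)^m.
\]
Taylor's formula and Bernstein's inequality $\|\phi^{(m)}\|_{L^1}\le2^m\|\phi\|_{L^1}$ give
\[
\|\tau*\phi\|_{L^1}\le\frac{(Aam)^m}{m!}\,2^m\|\phi\|_{L^1}\le\varepsilon^m.
\]
Let $\nu_m=\tau-\tau*\phi$. Its Fourier transform vanishes on $[-1,1]$, so its total mass is zero, and its total variation is at most two. The remaining claims hold because $\tau$ is supported on $[0,m]$, $\tau^-$ is supported on $[0,am]$, $\tau*\phi$ has no atoms, and $\int x^2|\phi(x)|\mathrm dx<\infty$.
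\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, put $w_{d+1}=0$ and $s_1=\lfloor e^{-6}d\rfloor$, and write $g_w=g_1+g_2$, where
\[
g_1=\sum_{s\le s_1}(w_s-w_{s+1})\|\cdot\|_{(s)},\qquad
g_2=\sum_{s>s_1}(w_s-w_{s+1})\|\cdot\|_{(s)}.
\]

\textit{Step 1: concavity.} Let $\Phi_s(p)=\E\min\{s,\mathrm{Bin}(d,p)\}$. This is the Bernstein polynomial of a concave function, so it is concave. Since $\min(s,j)\ge s\{1-(1-1/s)^j\}$ for integers $j\ge0$,
\begin{equation}\label{eq:Phi}
s(1-e^{-dp/s})\le\Phi_s(p)\le\min(s,dp).
\end{equation}
Moreover,
\[
\E_\mu\|\cdot\|_{(s)}=\int_0^\infty\Phi_s\big(\mu\{t:|t|>x\}\big)\,\mathrm dx.
\]
Given $\mu_+$ and $\mu_-$, put $\bar\mu=(\mu_++\mu_-)/2$ and $p_\pm(x)=\mu_\pm\{t:|t|>x\}$. Then
\begin{align*}
J_s&:=\E_{\bar\mu}\|\cdot\|_{(s)}-\tfrac12\E_{\mu_+}\|\cdot\|_{(s)}-\tfrac12\E_{\mu_-}\|\cdot\|_{(s)}\\
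&=\int_0^\infty\Big\{\Phi_s\Big(\frac{p_++p_-}2\Big)-\frac{\Phi_s(p_+)+\Phi_s(p_-)}2\Big\}\,\mathrm dx.
\end{align*}
The integrand is nonnegative, so different values of $s$ cannot cancel. By (\ref{eq:Phi}), the integrand is at least $s(1-e^{-3}-1/2-1/4)\ge s/5$ at every $x$ where
\begin{equation}\label{eq:window}
p_+(x)\ge6s/d,\qquad p_-(x)\le s/(2d).
\end{equation}

\textit{Step 2: the scales $s\le s_1$.} Apply Lemma \ref{lem:block} with $A=2$ and $\varepsilon=e^{-12}$, so that $a$ is universal. Partition the powers of two $1,2,4,\dots$ into four classes according to their exponent modulo four. For each class $\mathcal C$, define
\[
\mu_\pm=c_0\delta_0+\sum_{m\in\mathcal C}e^{-m}\,\nu_m^\pm*\delta_{md},
\]
where $c_0\ge0$ makes both of them probability measures. Their characteristic functions agree on $[-1,1]$, and their second moments are at most $Cd^2\le d^3$. Applying Lemma \ref{lem:priors} to $(\bar\mu,\mu_+)$ and to $(\bar\mu,\mu_-)$ gives
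\begin{equation}\label{eq:sumJ}
\sum_{s=1}^d(w_s-w_{s+1})J_s\le C\sqrt{\log d}\;\cR(g_w).
\end{equation}

Fix $s\le s_1$. Choose the power of two $m$ with $6m\le\log(d/s)<12m$, and consider its class. Let $md+am<x<md+2am$. The atom at $md+2am$ gives
\[
p_+(x)\ge e^{-m}16^{-m}\ge e^{-4m}\ge e^2s/d.
\]
In $p_-(x)$, the component with index $m$ contributes at most $e^{-13m}$. Larger indices are at least $16m$, and they contribute at most $2e^{-16m}$. Components with smaller indices are centered at a distance of at least $d$ from $\{t:|t|>x\}$, so they contribute at most $C/d^2$ by Chebyshev's inequality. Therefore
\[
p_-(x)\le(e^{-1}+2e^{-4}+C/d)\,s/d.
\]
For large $d$, (\ref{eq:window}) thus holds on an interval of length $am$. Since $\Lambda_s\le13m$, we have $J_s\ge cs\Lambda_s$ for this class. Summing (\ref{eq:sumJ}) over the four classes and using (\ref{eq:Lambda}), we obtain
\begin{equation}\label{eq:g1}
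g_1(\Lambda)\le C\sqrt{\log d}\;\cR(g_w).
\end{equation}

\textit{Step 3: the scales $s>s_1$.} We first derive the $l_1$ lower bound of \citet{cai} for absolute error. Let $f$ be a real, even Schwartz function such that $\hat f$ is nonnegative, nonzero and supported on $\{1\le|\omega|\le2\}$. Then $\int f=0$ and
\[
\int|x|f(x)\,\mathrm dx=-\frac2\pi\int_0^\infty\hat f(\omega)\,\omega^{-2}\,\mathrm d\omega\ne0.
\]
Apply Lemma \ref{lem:priors} in dimension $s_1$ to the normalized positive and negative parts of $f$. It shows that the $l_1$ norm on $\R^{s_1}$ has minimax error at least $cd/\sqrt{\log d}$.

On vectors supported on $s_1$ coordinates, $g_2=w_{s_1+1}\|\cdot\|_1$. Also, $g_2(\Lambda)\le2dw_{s_1+1}$. Hence $g_2(\Lambda)\le C\sqrt{\log d}\,\cR(g_2)$. Subtracting estimators shows that $\cR(g_2)\le\cR(g_w)+\cR(g_1)$, while Theorem \ref{thm:upper} and (\ref{eq:g1}) give $\cR(g_1)\le C\cR(g_w)$. So (\ref{eq:g1}) also holds with $g_2$ in place of $g_1$. This proves the first assertion.

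\textit{Step 4: general symmetric norms.} Choose $w$ in the dual unit ball of $g$ with $w^\top\Lambda=g(\Lambda)$. By symmetry and rearrangement, we may take $w=w^\downarrow$. Then $g_w\le g$ and $g_w(\Lambda)=g(\Lambda)$. Since $\varepsilon\cR(g_w)\le\cR(g)+\cR(g+\varepsilon g_w)$, one of $g$ and $g+\varepsilon g_w$ can serve as $g'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}
\begin{proof}
By (\ref{eq:order}), $\E g(Z)\le Cg(\Gamma)$. Taking maxima over $s$ disjoint blocks of size $\lfloor d/s\rfloor$ gives $\E\|Z\|_{(s)}\ge cs\Gamma_s$. By (\ref{eq:Lambda}) and the Cauchy--Schwarz inequality, $\|\Gamma\|_{(s)}\le\sqrt2s\Gamma_s$. Jensen's inequality and Ky Fan's theorem now give $\E g(Z)\ge g(\E Z^\downarrow)\ge cg(\Gamma)$. This proves the first assertion. Sufficiency of the condition follows from Theorem \ref{thm:upper}.

For necessity, put $L=\log(ed)$ and fix $\delta\in(0,1]$. It is enough to show that, for all $d$ large in terms of $\delta$,
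\[
g(\Lambda)\ge\delta\sqrt L\,g(\Gamma)\quad\text{implies}\quad\cR(g)\ge c_\delta\,g(\Gamma),
\]
where $c_\delta$ denotes positive constants depending only on $\delta$. Let $s\ge1$ be the number of indices $j$ with $\Lambda_j>\delta^2L/4$. Coordinatewise, $\Lambda\le L\mathbf 1_s+(\delta/2)\sqrt L\,\Gamma$. Hence
\begin{equation}\label{eq:head}
g(\mathbf 1_s)\ge\frac{\delta\,g(\Gamma)}{2\sqrt L},\qquad \frac sd\le e^{1-\delta^2L/4}.
\end{equation}
Set
\[
A=32/\delta^2,\qquad m=\Big\lfloor\frac{\delta^2L}{20\log(8A)}\Big\rfloor,\qquad p=e^{-\delta^2L/10}.
\]
Since $m\ge c_\delta L$, we can choose $\varepsilon$, depending only on $\delta$, with $\varepsilon^m\le d^{-4}$. Take $a$ and $\nu_m$ from Lemma \ref{lem:block}, and define the probability measures $\mu_\pm=c_0\delta_0+p\nu_m^\pm$.

Under $\mu_+$, the point $Aam$ has mass at least $e^{-3\delta^2L/20}\ge s/d$. Ky Fan's theorem gives $g(\mathbf 1_j)\ge\min(j/s,1)g(\mathbf 1_s)$. By (\ref{eq:Phi}) and (\ref{eq:head}),
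\[
\E_{\mu_+}g\ge\tfrac12Aam\,g(\mathbf 1_s)\ge\frac{8am\,g(\Gamma)}{\delta\sqrt L}.
\]

Under $\mu_-$, the expected number of nonzero coordinates is at most $s'=\lceil dp\rceil\le edp$. We have
\[
g(\mathbf 1_j)\le(1+j/s')g(\mathbf 1_{s'}),\qquad g(\mathbf 1_{s'})\le g(\Gamma)/\Gamma_{s'},\qquad \Gamma_{s'}^2\ge\delta^2L/10.
\]
So the coordinates that lie in $[0,am]$ contribute at most $2\sqrt{10}\,am\,g(\Gamma)/(\delta\sqrt L)$ to $\E_{\mu_-}g$. By the Cauchy--Schwarz inequality, the other coordinates contribute at most $d(Cm^2d^{-4})^{1/2}\le1$.

As $2\sqrt{10}<7$, Lemma \ref{lem:priors} gives
\[
C\sqrt L\,\cR(g)\ge\frac{am\,g(\Gamma)}{\delta\sqrt L}-1\ge c_\delta\sqrt L\,g(\Gamma)-1.
\]
The claim follows from (\ref{eq:trivial}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
Here constants may depend on those in D1--D3. Rescale so that $\sigma=1$, and order the coordinates as in Lemma \ref{lem:det}. Then $z=z^0+\rho$, where
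\[
z^0=\frac1{\sigma_0\sqrt n}\sum_i\psi_i,\qquad \rho=\frac{\sqrt n}{\sigma_0}\,\rho_n.
\]
The covariance $V$ of $z^0$ has $\|V\|_{\op}\le C$ and $V_{jj}\le1$. On this scale, both $\|\rho\|_1$ and $\sum_j|\hat v_j-V_{jj}|$ are $\OP(d/\sqrt D)$. Note also that $d^{7/8}\le d/\sqrt D$.

We bound $\Delta$. By Rosenthal's inequality, each partial sum of $z^0$ has $L^8$ norm at most $C\sqrt d$. The largest absolute partial sum of $z$ is therefore at most $\OP(d^{5/8})+\|\rho\|_1=\OP(d/\sqrt D)$. For $\omega\le1/d$, Taylor's formula gives $|G(\omega)|\le\omega^2(d+\|z\|_2^2)$, so this range contributes $\OP(1)$ to $\Delta$.

For the remaining range, put
\[
G^0(\omega)=\sum_j\Big\{e^{V_{jj}\omega^2/2}\cos(\omega(\theta_j+z^0_j))-\cos(\omega\theta_j)\Big\}.
\]
Then
\[
|G(\omega)|\le|G^0(\omega)|+\omega\Big|\sum_jz_j^0\sin(\omega\theta_j)\Big|+e^{\omega^2/2}\Big(2\omega\|\rho\|_1+\omega^2\sum_j|\hat v_j-V_{jj}|\Big).
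\]
The middle term has expectation at most $C\omega\sqrt d$.

The quantity $\E G^0(\omega)^2$ is a linear combination of values of the characteristic function of $z^0$ at vectors of length at most $2\omega$. The absolute values of the coefficients sum to at most $4d^2e^{\omega^2}$. By Lindeberg's replacement argument, each such value is within $C\omega^3/\sqrt n$ of its counterpart for $\mathcal N(0,V)$. Under that Gaussian law, $G^0(\omega)$ is centered, and its variance is at most $Cd\omega^2e^{\omega^2}$ by the Poincar\'e inequality. Since $n\ge\sqrt d$,
\[
\E|G^0(\omega)|\le Ce^{\omega^2/2}\big(\omega\sqrt d+\omega^{3/2}dn^{-1/4}\big)\le C\omega(1+\omega)e^{\omega^2/2}d^{7/8}.
\]
Dividing by $\omega^2$ and integrating over $[1/d,T]$ gives $\Delta=\OP(dD^{-1/4}\log d)$. Thus $T\Delta/s_0\to0$ in probability.

For variables with bounded eighth moments, the Fuk--Nagaev inequality \citep{nagaev} gives
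\[
\mathbb P(|z_j^0|>x)\le2e^{-cx^2}+Cn^{-3}x^{-8}.
\]
Hence $\|z^0\|_\infty=\OP(\sqrt{\log d})$. For $s\le s_0$, Lemma \ref{lem:det}(a) gives
\[
|\hat S_s-\|\theta\|_{(s)}|\le4T^{-2}\|z^0\|_\infty\|\Lambda\|_{(s)}+\|\rho\|_{(s)}.
\]
As $T$ is of order $\sqrt{\log d}$, Lemma \ref{lem:det}(c) applies with $b=\OP(1)\Lambda/\sqrt{\log d}+\rho^\downarrow$. Undoing the scaling completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:panic}}
\begin{proof}
Write $\hat K(y)$ for (\ref{eq:panic}) when $\hat\beta=y$, and let $Q_y(k)=\min_{\|\beta\|_1\le k}\|y-\beta\|_2^2$. The minimizer is obtained by soft thresholding at the level $t_y(k)=\inf\{t\ge0:H_y(t)\le k\}$, and $Q_y'(k)=-2t_y(k)$.

Suppose that $\|y\|_{(s)}\le\|y'\|_{(s)}$ for all $s$. Since $H_y(t)=\max_{0\le s\le d}(\|y\|_{(s)}-st)$, we have $t_y\le t_{y'}$, so $Q_{y'}-Q_y$ is nonincreasing. Every $k<\hat K(y)$ has a strictly larger criterion value than $\hat K(y)$ for the data $y$. The same is then true for the data $y'$. Hence $\hat K(y)\le\hat K(y')$.

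Take $\theta=d\mathbf 1_d$ and $\theta'=(d^2-d/2)\mathbf 1_1$, and let $y=\theta+Z$ and $y'=\theta'+Z$. With probability tending to one, $\|Z\|_\infty\le\sqrt d$, $|\sum_jZ_j|\le d/10$ and $\|Z\|_1\ge0.7d$. On this event, for large $d$,
\[
\|y\|_1\le d^2+d/10\le\|y'\|_1,\qquad
\|y\|_{(d-1)}\le d^2-0.9d+\sqrt d\le\|y'\|_{(1)}.
\]
So $\hat K(y)\le\hat K(y')$, although $\|\theta\|_1-\|\theta'\|_1=d/2$. The two absolute errors then sum to at least $d/2$, and taking expectations gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{prop:symmetry}}
\begin{proof}
For $u\in\{-1,1\}^d$, let $P_u=\mathcal N(u/10,I)$, and let $\bar P$ be the average of all the $P_u$. Then
\[
\frac{\mathrm dP_u}{\mathrm d\bar P}(y)=\prod_j\{1+u_j\tanh(y_j/10)\}.
\]
Draw two independent lists $\mathcal U$ and $\mathcal U'$, each consisting of $M=\lceil e^{d/20}\rceil$ independent uniform sign vectors. Let $P_{\mathcal U}$ and $P_{\mathcal U'}$ be the corresponding mixtures. We have
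\[
\E\chi^2(P_{\mathcal U}\,\|\,\bar P)\le M^{-1}\{1+\E_{\bar P}\tanh^2(y_1/10)\}^d\le M^{-1}e^{d/50}\to0.
\]
By Hoeffding's inequality, the probability that $|u^\top u'|>d/2$ for some $u\in\mathcal U$ and $u'\in\mathcal U'$ is at most $2M^2e^{-d/8}\to0$. We may therefore fix lists with no such pair, and with $P_{\mathcal U}$ and $P_{\mathcal U'}$ within $o(1)$ in total variation. The norm
\[
g(x)=\max\Big\{\|x\|_2,\ \max_{u\in\mathcal U}2|u^\top x|/\sqrt d\Big\}
\]
equals $\sqrt d/5$ on $\mathcal U/10$ and $\sqrt d/10$ on $\mathcal U'/10$. Hence $\cR(g)\ge(1-o(1))\sqrt d/20$. Finally, $\cM(g)\le2\sqrt d$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:glm}}
\begin{proof}
All four losses satisfy $|\ell'|+\ell''\le4(1+|y|)e^{|t|}$. They also satisfy the self-concordance inequality $|\ell'''|\le\ell''$, used for logistic regression by \citet{bach}. Put $\epsilon_i=\ell'(Y_i,X_i^\top\beta^*)$ and $a_i=\ell''(Y_i,X_i^\top\beta^*)$. By the first inequality, these variables have bounded moments of every order.

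In case 2, take $\psi_i=\Sigma^{-1}X_iY_i-\beta^*$. Then D1 follows from H\"older's inequality, and D2 is trivial. Each sample variance has expected absolute error $O(n^{-1/2})=O(d^{-1/4})$, which gives D3.

In case 1, write $A_n\lesssim b_n$ if $A_n=\OP(n^\varepsilon b_n)$ for every $\varepsilon>0$. Let $F=\E a_1X_1X_1^\top$ and $\Omega=\E\epsilon_1^2X_1X_1^\top$, with sample versions $F_n$ and $\Omega_n$. The vectors $\psi_i=-F^{-1}\epsilon_iX_i$ are centered, because $\beta^*$ minimizes the risk, and they satisfy the moment bounds in D1. Further, $\max_i(|\epsilon_i|+a_i)\lesssim1$ and $\max_i\|X_i\|_2\lesssim\sqrt d$.

We use the inequality of \citet{rudelson} in the following form. If $n\ge d\ge2$ and $W_1,\dots,W_n\in\R^d$ are i.i.d.\ with $\|\E W_1W_1^\top\|_{\op}=O(1)$, then
\[
\E\Big\|\frac1n\sum_iW_iW_i^\top-\E W_1W_1^\top\Big\|_{\op}=O(\sqrt\alpha+\alpha),
\qquad\alpha=\frac{\log n}{n}\,\E\max_i\|W_i\|_2^2.
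\]
It gives $\|F_n-F\|_{\op}+\|\Omega_n-\Omega\|_{\op}\lesssim\sqrt{d/n}$.

Let $u=n^{-1}\sum_i\psi_i$, so that $\|u\|_2\lesssim\sqrt{d/n}$. The vector $u-\psi_i/n$ is independent of $X_i$. Hence $X_i^\top(u-\psi_i/n)$ has $L^p$ norm $O(\sqrt{d/n})$ for every $p$. Since $\max_i|X_i^\top\psi_i|/n\lesssim d/n$, we obtain $\max_i|X_i^\top u|\lesssim\sqrt{d/n}$.

Put $\tau(\beta)=\max_i|X_i^\top(\beta-\beta^*)|$. Self-concordance gives
\begin{equation}\label{eq:hessian}
e^{-\tau(\beta)}F_n\preceq\nabla^2R_n(\beta)\preceq e^{\tau(\beta)}F_n.
\end{equation}
Because $\nabla R_n(\beta^*)=-Fu$,
\[
\|\nabla R_n(\beta^*+u)\|_2=\Big\|\int_0^1\{\nabla^2R_n(\beta^*+tu)-F\}u\,\mathrm dt\Big\|_2\lesssim d/n.
\]
Consider the ball of radius $1/\max_i\|X_i\|_2$ about $\beta^*+u$. With probability tending to one, $\tau\le2$ on this ball, so $R_n$ is strongly convex there with a fixed modulus. The ratio of the gradient norm at the center to the radius is $\lesssim d^{3/2}/n$, and so tends to zero in probability. Hence the ball contains the global minimizer $\hat\beta$, and $\rho_n=\hat\beta-\beta^*-u$ satisfies $\|\rho_n\|_2\lesssim d/n$. Since $n\ge d^{3/2+\delta}$, D2 follows.

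Finally, $\tau(\hat\beta)\lesssim b_n:=\sqrt{d/n}+d^{3/2}/n$. Let $\hat F$ and $\hat\Omega$ be the sample matrices evaluated at $\hat\beta$. By (\ref{eq:hessian}), $\|\hat F-F\|_{\op}\lesssim b_n$. When $\tau(\hat\beta)\le1$,
\[
|\ell'(Y_i,X_i^\top\hat\beta)^2-\epsilon_i^2|\le Ca_i(|\epsilon_i|+a_i)\,\tau(\hat\beta),
\]
so $\|\hat\Omega-\Omega\|_{\op}\lesssim b_n$ as well. Therefore
\[
\|\hat F^{-1}\hat\Omega\hat F^{-1}-\E\psi_1\psi_1^\top\|_{\op}\lesssim b_n.
\]
For small enough $\varepsilon$, we have $n^\varepsilon b_n=O(d^{-\eta})$. Truncation does not increase the error of the variance estimates, so D3 holds.
\end{proof}

\end{document}
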